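\documentclass[11pt, notitlepage]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\newcommand{\optc}{\operatorname{opt}^{\mathrm{cmp}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Error Bounds for Contextual Search\\ of Smooth Functions on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual search is a model of online learning in which the learner is told only whether each prediction was too high or too low. Mao, Paes Leme and Schneider (2018) showed that a Lipschitz function on $[0,1]$ can be learned in this model with total absolute error $O(\log T)$ over $T$ trials, while the best known lower bound is $\Omega(\sqrt{\log T})$. We close this gap by proving that the optimal error is $\Theta(\sqrt{\log T})$.

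More generally, suppose that $f:[0,1]\to[0,1]$ satisfies $\|f'\|_q\le L$, where $1<q\le\infty$ and $L\ge1$, and that up to $\eta$ answers are false. With $\kappa=\max\{1,\frac1{q-1}\}$, we show that the optimal error is
\[\Theta\Big(\min\Big\{T,\ \eta+L\kappa+L\sqrt{\kappa\log(2+T/L)}\Big\}\Big),\]
with absolute constants. A single deterministic polynomial-time learner attains this bound without knowing $q$, $L$, $\eta$ or $T$. For Lipschitz functions, this also improves the bound $O(\eta\log T)$ of Zuo (2024) to the optimal $O(\eta+\sqrt{\log T})$. The proof adapts an argument of Xie (2025), designed for a learner who sees exact values, into a bound on the number of bits needed to describe $f$ at all accuracies at once.

\emph{Keywords:} contextual search, online learning, Lipschitz functions, binary feedback, corrupted feedback
\end{abstract}

\section{Introduction}\label{intro}

Consider a physician who chooses a dose for each of a series of patients. The right dose is an unknown function of a measured quantity, such as body weight, and similar patients need similar doses. After each treatment, the physician finds out whether the dose was too large or too small, but not by how much. How much accuracy is lost by seeing this one bit in place of the right dose?

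This problem is known as contextual search. For linear functions on the $d$-dimensional Euclidean ball, Liu, Paes Leme and Schneider \cite{lls} obtained total error $O(d\log d)$, and the optimal order $\sqrt d$ was recently attained in \cite{cosson, sakaue}. The problem for Lipschitz functions on $[0,1]^d$ was introduced by Mao, Paes Leme and Schneider \cite{mps}. They found the optimal order $T^{(d-1)/d}$ for every $d\ge2$, but their bounds do not match for $d=1$. We settle this remaining case.

Our starting point is the literature on the \emph{standard model}, where the exact function value is revealed after each prediction. Smooth functions of one variable were studied in that model by Kimber and Long \cite{kl}, Long \cite{long}, Geneson and Zhou \cite{gz}, and Xie \cite{xie}. The main learner in those papers interpolates the revealed values, so it cannot be run when only comparisons are available. We show that the analysis of that learner can still be used, by applying it to the target function and not to the run of an algorithm.

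\subsection{Definitions}

Let $\F$ be a class of functions from a set $X$ to $[0,1]$, and let an adversary choose $f\in\F$. In trial $t=1,2,\ldots$, the adversary presents an input $x_t\in X$, the learner predicts $\hat y_t\in[0,1]$, and the adversary then gives an answer $\sigma_t\in\{-1,+1\}$. The answer is \emph{truthful} if $\sigma_t(f(x_t)-\hat y_t)\ge0$, and is a \emph{lie} otherwise. Inputs and answers may depend on everything that precedes them. The error of the trial, which the learner does not see, is $e_t=|\hat y_t-f(x_t)|$. For $p\ge1$ and integers $\eta\ge0$ and $T\ge1$, define
\[\optc_{p,\eta}(\F,T)=\inf_A\ \sup\ \E\sum_{t=1}^Te_t^p.\]
The infimum is over possibly randomized learners, and the supremum is over $f\in\F$ and adversaries who lie at most $\eta$ times. All of our learners are deterministic, so their bounds against $\eta$ lies hold even if $f$ is chosen after the last trial.

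For $1\le q\le\infty$ and $L\ge1$, let $\F_{q,L}$ be the class of absolutely continuous $f:[0,1]\to[0,1]$ with $\|f'\|_q\le L$. Thus $\F_{\infty,L}$ consists of the $L$-Lipschitz functions, and $\F_{q,L}\subseteq\F_{r,L}$ when $r\le q$. As in \cite{gz, xie}, the \emph{$q$-action} of $f$ is $J_q[f]=\int_0^1|f'(x)|^q\,\mathrm dx$. For $q>1$ we write
\[\kappa=\max\Big\{1,\frac1{q-1}\Big\},\]
so that $\kappa=1$ for $2\le q\le\infty$. Implied constants are absolute unless a subscript indicates otherwise.

Let $\D_j=\{[i2^{-j},(i+1)2^{-j}]:0\le i<2^j\}$ be the set of dyadic intervals of \emph{depth} $j$, and let $\D=\bigcup_{j\ge0}\D_j$. The \emph{children} of $I\in\D$ are its left and right halves $I^-$ and $I^+$. The \emph{chord} of a continuous function $f$ on $I$ is the affine function $\ell_I f$ that agrees with $f$ at the endpoints of $I$. Define
\[\beta_f(I)=\max_{x\in I}|f(x)-\ell_If(x)|,\]
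and let $c_f(I)$ be the value of $f-\ell_If$ at the midpoint of $I$.

\subsection{Lipschitz Functions}

The paper \cite{mps} proved that $\optc_{1,0}(\F_{\infty,1},T)=O(\log T)$, and showed that this is tight up to a factor of roughly $\sqrt{\log T}$. In the standard model, Long \cite{long} proved that the optimal error is $\Theta(\sqrt{\log T})$; see also \cite{dmm}. This gives a lower bound for contextual search, but no upper bound. To our knowledge, the bound $O(\log T)$ has not been improved since \cite{mps}. We prove that the lower bound is the truth, so that one bit per trial is as useful as the exact value, up to a constant factor.

\begin{thm}\label{lipschitz}
For all $L\ge1$ and $T\ge2L$, we have $\optc_{1,0}(\F_{\infty,L},T)=\Theta\big(L\sqrt{\log(T/L)}\big)$.
\end{thm}

The learner of \cite{mps} pays a constant at each of $\log T$ scales. At any one scale, some Lipschitz function does force a constant. However, a single function cannot be this difficult at every scale, because each departure from a chord uses up part of its action. Our learner pays at each scale only for the departures that occur there.

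\subsection{Weaker Smoothness and False Answers}

Zuo \cite{zuo} studied Lipschitz contextual search with an unknown number $\eta\ge1$ of lies, obtaining error $O(\eta\log T)$ for $d=1$ and $O_d(\eta\log T+T^{(d-1)/d})$ for $d\ge2$. The corresponding lower bound in $\eta$ is $\Omega(\eta)$. For $q<\infty$, we know of no earlier work on contextual search in $\F_{q,L}$. Our main result, which contains Theorem \ref{lipschitz}, determines the optimal error in all four parameters.

\begin{thm}\label{main}
For all $1<q\le\infty$, $L\ge1$, $\eta\ge0$ and $T\ge1$, we have
\[\optc_{1,\eta}(\F_{q,L},T)=\Theta\Big(\min\Big\{T,\ \eta+L\kappa+L\sqrt{\kappa\log(2+T/L)}\Big\}\Big).\]
The upper bound is attained by one deterministic learner, which does not depend on $q$, $L$, $\eta$ or $T$, and which uses $t^{O(1)}$ arithmetic operations and comparisons of real numbers in trial $t$.
\end{thm}

We also remove the factor $\log T$ from Zuo's bound for $d\ge2$ in Corollary \ref{entropy}, and we treat randomly flipped answers in Corollary \ref{flips}.

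In the standard model, Xie \cite{xie} proved that the sum of the $p^{\text{th}}$ powers of the errors can be kept bounded whenever $p,q>1$. For $p,q\in(1,2)$ and $L=1$, the bound there is $O(\kappa+\frac1{p-1})$. We show that comparisons suffice for this as well.

\begin{thm}\label{powers}
For all $1<p\le2$, $1<q\le\infty$, $L\ge1$, $\eta\ge0$ and $T\ge1$, we have
\[\optc_{p,\eta}(\F_{q,L},T)=O\Big(\eta+L\kappa+L\sqrt{\kappa/(p-1)}\Big).\]
\end{thm}

\subsection{Order of Results}

In Section \ref{chords}, we bound the total deviation of a smooth function from its chords. In Section \ref{betting}, we give a learner whose error is bounded by the description lengths of the target at all accuracies. In Section \ref{upper}, we bound those description lengths by the deviations, proving the upper bound of Theorem \ref{main} and Theorem \ref{powers}. Section \ref{lower} contains the lower bounds, and Section \ref{discussion} lists open problems.

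\section{An Upper Bound on Deviations from Chords}\label{chords}

In this section, we bound the sum of $\beta_f(I)$ over the intervals with $\beta_f(I)>\epsilon$. Square sums of such deviations are classical in analysis \cite{dorronsoro, jones}. We need a first-power sum with the sharp dependence on $q$, and for this we follow the plan of Xie \cite[Section 2]{xie}. There, a small error $e$, made where the interpolant has slope $m$ and at distance $d$ from the nearest known point, is shown to raise the $q$-action by at least a constant times $(q-1)e^2/(|m|^{2-q}d)$. The denominators are controlled separately, using total variation weighted by a power of the gap length, and H\"older's inequality joins the two estimates.

Lemmas \ref{action} and \ref{weights} are dyadic versions of those two estimates. The additional step is Lemma \ref{uniform}, which passes from the error at one point to the error on a whole interval, at a cost that stays bounded as $q\to1$. We begin with an inequality proved, as in \cite{xie}, by a binomial expansion.

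\begin{lem}\label{binomial}
For $1<q\le2$ and $|u|\le1$, we have
\[1+\frac{q-1}2u^2\le\frac{(1+u)^q+(1-u)^q}2\le1+(q-1)u^2.\]
\end{lem}

\begin{proof}
The middle expression equals $\sum_{i\ge0}\binom q{2i}u^{2i}$ on $[-1,1]$. Each coefficient with $i\ge1$ is nonnegative, since its numerator is $q(q-1)$ times an even number of nonpositive factors. The first two terms give the lower bound. Replacing $u^{2i}$ by $u^2$ for $i\ge1$ gives the upper bound $1+(2^{q-1}-1)u^2$, and $2^{q-1}-1\le q-1$ by convexity.
\end{proof}

For the next three lemmas, fix $1<q\le2$, so that $\kappa=\frac1{q-1}$. Fix also a nondecreasing absolutely continuous $\varphi:[0,1]\to\mathbb R$ with $J_q[\varphi]\le1$. Let $m_I\ge0$ be the slope of its chord on $I$. If $m_I=0$, then $\varphi$ is constant on $I$, and we omit such intervals from all sums. For the others, define
\[\omega_I=m_I^{2-q}\,|I|.\]
By Jensen's inequality, for every $j\ge0$,
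\begin{equation}\label{jensen}
\sum_{I\in\D_j}m_I^q|I|\le1\qquad\text{and}\qquad\sum_{I\in\D_j}m_I|I|\le1.
\end{equation}
On $I$, both $\varphi$ and its chord stay between the two endpoint values, so
\begin{equation}\label{crude}
\beta_\varphi(I)\le m_I|I|.
\end{equation}

\begin{lem}\label{action}
We have $\sum_{I\in\D}c_\varphi(I)^2/\omega_I\le\kappa/2$.
\end{lem}

\begin{proof}
Let $u_I=2c_\varphi(I)/(m_I|I|)$. The chords on the children of $I$ have slopes $m_I(1\pm u_I)$. These are nonnegative, so $|u_I|\le1$. By Lemma \ref{binomial}, replacing $I$ by its children increases the first sum in \eqref{jensen} by
\[m_I^q|I|\left(\frac{(1+u_I)^q+(1-u_I)^q}2-1\right)\ge\frac{q-1}2m_I^q|I|u_I^2=2(q-1)\frac{c_\varphi(I)^2}{\omega_I}.\]
The total increase over all depths is at most $1$.
\end{proof}

\begin{lem}\label{uniform}
We have $\sum_{I\in\D}\beta_\varphi(I)^2/\omega_I\le64\kappa$.
\end{lem}

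\begin{proof}
Define $u_I$ as above. If $|u_I|>\frac12$, then \eqref{crude} gives $\beta_\varphi(I)\le4|c_\varphi(I)|$.

Now suppose that $|u_I|\le\frac12$. Each child $J$ of $I$ then has $m_J>0$ and $\omega_J=\frac12(1\pm u_I)^{2-q}\omega_I\le\frac34\omega_I$. On $J$, the chords $\ell_I\varphi$ and $\ell_J\varphi$ differ by at most $|c_\varphi(I)|$, so $\beta_\varphi(I)\le|c_\varphi(I)|+\max_J\beta_\varphi(J)$. Using $(a+b)^2\le7a^2+\frac76b^2$, we get
\[\frac{\beta_\varphi(I)^2}{\omega_I}\le7\,\frac{c_\varphi(I)^2}{\omega_I}+\frac78\sum_{J\in\{I^-,I^+\}}\frac{\beta_\varphi(J)^2}{\omega_J}.\]

Let $a_j=\sum_{I\in\D_j}c_\varphi(I)^2/\omega_I$ and $b_j=\sum_{I\in\D_j}\beta_\varphi(I)^2/\omega_I$. The two cases together show that $b_j\le16a_j+\frac78b_{j+1}$. By \eqref{jensen} and \eqref{crude}, $b_j\le1$ for every $j$. Iterating therefore gives $b_j\le16\sum_{i\ge0}(\frac78)^ia_{j+i}$. Hence $\sum_jb_j\le128\sum_ja_j\le64\kappa$ by Lemma \ref{action}.
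\end{proof}

Next, we bound the denominators.

\begin{lem}\label{weights}
Let $\epsilon,\theta\in(0,1]$, and let $\mathcal I$ be the set of $I\in\D$ with $|I|\le\theta$ and $m_I|I|>\epsilon\theta$. Then
\[\sum_{I\in\mathcal I}\omega_I\le3\kappa+\log_2(1/\epsilon).\]
\end{lem}

\begin{proof}
There are at most $1+\log_2(1/\epsilon)$ depths $j$ with $\epsilon\theta<2^{-j}\le\theta$. Since $m^{2-q}\le(2-q)m+(q-1)$ for $m>0$, each of these depths contributes at most $1$, by \eqref{jensen}.

For $I\in\mathcal I$, we also have $\omega_I=m_I|I|\cdot m_I^{1-q}\le m_I|I|\,\big(|I|/(\epsilon\theta)\big)^{q-1}$. By \eqref{jensen}, the remaining depths thus contribute at most
\[\sum_{j:\,2^{-j}\le\epsilon\theta}\left(\frac{2^{-j}}{\epsilon\theta}\right)^{q-1}\le\frac1{1-2^{1-q}}\le2\kappa,\]
where we used $1-2^{-s}\ge s/2$ for $s\in[0,1]$. As $\kappa\ge1$, the result follows.
\end{proof}

We now combine these estimates and remove the assumption of monotonicity.

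\begin{thm}\label{deviation}
Let $1<q\le\infty$, $L\ge1$, $f\in\F_{q,L}$ and $0<\epsilon\le1$. Then
\[\sum_{I:\,\beta_f(I)>\epsilon}\beta_f(I)\le66L\sqrt{\kappa\big(\kappa+\log_2(1/\epsilon)\big)}.\]
\end{thm}

\begin{proof}
We may assume that $q\le2$, since $\F_{q,L}\subseteq\F_{2,L}$ for $q\ge2$. Fewer than $2L$ dyadic intervals are longer than $1/L$, and each has $\beta_f(I)\le1$. These contribute at most $2L$.

Write $f=f(0)+L(\varphi_1-\varphi_2)$, where $\varphi_1'$ and $\varphi_2'$ are the positive and negative parts of $f'/L$. Both functions are nondecreasing and have $q$-action at most $1$. Assign each $I$ with $|I|\le1/L$ and $\beta_f(I)>\epsilon$ to an index $i\in\{1,2\}$ that maximizes $\beta_{\varphi_i}(I)$. Then $\beta_f(I)\le2L\beta_{\varphi_i}(I)$. By \eqref{crude}, $I$ belongs to the set $\mathcal I$ of Lemma \ref{weights} for $\varphi_i$, with parameters $\epsilon/2$ and $\theta=1/L$. The Cauchy--Schwarz inequality and Lemmas \ref{uniform} and \ref{weights} give
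\[\sum_{I\in\mathcal I}\beta_{\varphi_i}(I)\le\sqrt{64\kappa}\,\sqrt{3\kappa+1+\log_2(1/\epsilon)}\le16\sqrt{\kappa\big(\kappa+\log_2(1/\epsilon)\big)}.\]
Multiplying by $2L$, summing over $i$, and adding the long intervals proves the result.
\end{proof}

\section{Learning from Comparisons at All Scales}\label{betting}

We now describe a learner, BET, for an arbitrary input set $X$. It keeps one pool of experts for each accuracy. Each expert bets on the adversary's answer, and the learner predicts a value at which the bets cancel.

Its ingredients have precedents. Multiplicative updates that tolerate lies go back to \cite{lw}, and were used for contextual search in \cite{pps}. Nets with tolerances at several scales appear in \cite{lls}. Choosing a prediction at which a bettor cannot profit is the principle of defensive forecasting \cite{vts}. The closest construction we know is that of Dewasurendra \cite{dew}, who combines tolerant tests at all scales in one vote to obtain entropy bounds for learning from demonstrations. For our purposes, it is essential that the guarantee depend on the prior weights of the particular target, and not only on the sizes of the pools.

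Fix $p\in[1,2]$ and $\lambda\in(0,\frac12]$. For each $k\ge1$, let $\epsilon_k=2^{-k}$, and let $G_k$ be a countable set of \emph{experts} with a positive probability distribution $\pi_k$. We treat the sets $G_k$ as disjoint. An expert $g$ consists of a function $X\to[0,1]$, also written $g$, and a rule that decides from $t$ and $x_t$ whether it \emph{abstains} in trial $t$. Let $\psi$ be the odd function with
\[\psi(u)=\begin{cases}0&0\le u\le2\\u-2&2\le u\le3\\1&u\ge3.\end{cases}\]
The \emph{bet} of $g\in G_k$ on a candidate prediction $y$ in trial $t$ is $s_{t,g}(y)=\psi\big((g(x_t)-y)/\epsilon_k\big)$, or $0$ if $g$ abstains.

\begin{defin}
The learner BET starts with weights $w_1(g)=\pi_k(g)$ for $g\in G_k$. In trial $t$, it forms
\[W_{t,k}=\sum_{g\in G_k}w_t(g),\qquad S_{t,k}(y)=\frac1{W_{t,k}}\sum_{g\in G_k}w_t(g)s_{t,g}(y),\qquad S_t(y)=\sum_{k\ge1}\epsilon_k^pS_{t,k}(y).\]
It predicts the least $\hat y_t\in[0,1]$ with $S_t(\hat y_t)=0$. After the answer, it sets
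\[w_{t+1}(g)=w_t(g)\big(1+\lambda\sigma_ts_{t,g}(\hat y_t)\big).\]
\end{defin}

The series converge uniformly in $y$, so $S_t$ is continuous. Since $S_t(0)\ge0\ge S_t(1)$, the prediction exists. We first show that no choice of one expert per scale can win much in total.

\begin{lem}\label{potential}
For any $T,K\ge1$ and any experts $g_k\in G_k$, where $1\le k\le K$, we have
\[\sum_{k=1}^K\epsilon_k^p\sum_{t=1}^T\ln\big(1+\lambda\sigma_ts_{t,g_k}(\hat y_t)\big)\le\sum_{k=1}^K\epsilon_k^p\ln\frac1{\pi_k(g_k)}+T\epsilon_K^p\ln2.\]
\end{lem}

\begin{proof}
We have $W_{t+1,k}/W_{t,k}=1+\lambda\sigma_tS_{t,k}(\hat y_t)\in[\frac12,\frac32]$, so the series below converge absolutely. As $\ln(1+u)\le u$,
\[\sum_{k\ge1}\epsilon_k^p\ln\frac{W_{t+1,k}}{W_{t,k}}\le\lambda\sigma_tS_t(\hat y_t)=0.\]
Since $W_{1,k}=1$, it follows that $\sum_{k\ge1}\epsilon_k^p\ln W_{T+1,k}\le0$. For $k\le K$, we use $W_{T+1,k}\ge w_{T+1}(g_k)$. For $k>K$, we use $W_{T+1,k}\ge2^{-T}$ and $\sum_{k>K}\epsilon_k^p\le\epsilon_K^p$. Rearranging gives the result.
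\end{proof}

On the other hand, an expert close to $f$ wins whenever the learner makes a large error. For $0<\gamma\le1$, we say that the answers have \emph{advantage} $\gamma$ if $f$ is fixed in advance and each answer, conditionally on everything before it, is truthful with probability at least $\frac{1+\gamma}2$.

\begin{lem}\label{description}
Let $f:X\to[0,1]$ and $T,K\ge1$. For $1\le k\le K$, suppose that $g_k\in G_k$ satisfies $\sup_X|g_k-f|\le2\epsilon_k$ and abstains at most $R_k$ times on every input sequence. Define
\[\Gamma=T\epsilon_K^p+\sum_{k=1}^K\epsilon_k^p\left(\ln\frac1{\pi_k(g_k)}+R_k\right).\]
\begin{enumerate}
\item[(a)] If $\lambda=\frac12$ and there are at most $\eta$ lies, then $\sum_{t=1}^Te_t^p\le300(\Gamma+\eta)$.
\item[(b)] If $\lambda=\frac\gamma2$ and the answers have advantage $\gamma$, then $\E\sum_{t=1}^Te_t^p\le400\,\Gamma/\gamma^2$.
\end{enumerate}
\end{lem}

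\begin{proof}
Let $N_k$ be the number of trials $t\le T$ with $e_t\ge5\epsilon_k$. If $e_t\ge5\epsilon_K$, then the least $k$ with $e_t\ge5\epsilon_k$ satisfies $e_t<10\epsilon_k$, because $e_t\le1<5\epsilon_1$. As $p\le2$, this gives
\begin{equation}\label{layers}
\sum_{t=1}^Te_t^p\le25\,T\epsilon_K^p+100\sum_{k=1}^K\epsilon_k^pN_k.
\end{equation}

Fix $k\le K$ and write $s_t=s_{t,g_k}(\hat y_t)$. If $s_t\ne0$, then $|g_k(x_t)-\hat y_t|>2\epsilon_k$, so $f(x_t)-\hat y_t$ is nonzero and has the sign of $s_t$. Hence $\sigma_ts_t=|s_t|$ whenever the answer is truthful. If $e_t\ge5\epsilon_k$, then $|g_k(x_t)-\hat y_t|\ge3\epsilon_k$, so $|s_t|=1$ unless $g_k$ abstains. Hence $|s_t|=1$ in at least $N_k-R_k$ trials.

For (a), every trial satisfies
\[\ln\big(1+\tfrac12\sigma_ts_t\big)\ge\ln\tfrac32\cdot\mathbf 1[|s_t|=1]-\ln3\cdot\mathbf 1[\sigma_t\text{ is a lie}].\]
The inner sum in Lemma \ref{potential} is therefore at least $(N_k-R_k)\ln\frac32-\eta\ln3$. Since $\sum_k\epsilon_k^p\le1$, we obtain
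\[\sum_{k=1}^K\epsilon_k^p(N_k-R_k)\le\frac1{\ln(3/2)}\left(\sum_{k=1}^K\epsilon_k^p\ln\frac1{\pi_k(g_k)}+T\epsilon_K^p\ln2+\eta\ln3\right).\]
As $\ln3/\ln\frac32<3$ and $\ln2/\ln\frac32<2$, part (a) follows from \eqref{layers}.

For (b), we use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. Conditionally on everything before $\sigma_t$, the expectation of $\ln(1+\lambda\sigma_ts_t)$ is at least $\lambda\gamma|s_t|-\lambda^2s_t^2\ge\gamma^2|s_t|/4$. Taking expectations in Lemma \ref{potential} gives
\[\sum_{k=1}^K\epsilon_k^p(\E N_k-R_k)\le\frac4{\gamma^2}\left(\sum_{k=1}^K\epsilon_k^p\ln\frac1{\pi_k(g_k)}+T\epsilon_K^p\ln2\right),\]
and (b) follows from \eqref{layers}.
\end{proof}

Before returning to the interval, we record what uniform priors give. Let $\mathcal N(\epsilon)$ be the least size of an $\epsilon$-net of $\F$ in the supremum norm.

\begin{cor}\label{entropy}
If $\mathcal N(\epsilon)\le\epsilon^{-d}$ for all $\epsilon\le\frac12$, then $\optc_{1,\eta}(\F,T)=O(d+\eta)$. If $\F$ is the class of $1$-Lipschitz functions $[0,1]^d\to[0,1]$ with $d\ge2$, then $\optc_{1,\eta}(\F,T)=O_d(T^{(d-1)/d})+O(\eta)$.
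\end{cor}

\begin{proof}
Let $\pi_k$ be uniform on a smallest $\epsilon_k$-net, with no abstentions, and take $p=1$. Then $\Gamma=T2^{-K}+\sum_{k\le K}2^{-k}\ln\mathcal N(2^{-k})$. For the first claim, let $K\to\infty$. For the second, use the bound $\ln\mathcal N(\epsilon)=O_d(\epsilon^{-d})$ of \cite{kt}, and take $K=1+\lfloor\frac1d\log_2T\rfloor$.
\end{proof}

The first bound improves the bound $O(d^2)$ proved in \cite{lls} for $\eta=0$. The second improves the bound of \cite{zuo}, although we make no claim about running time here. For Lipschitz functions on the interval, uniform priors give only $O(\log T)$, so we need different ones.

\section{Upper Bounds for Smooth Functions}\label{upper}

From now on, $X=[0,1]$. Our experts are piecewise linear functions on dyadic partitions, and the prior charges for each break point and for its distance from the previous chord. Codes of this kind are standard in tree approximation \cite{cddd}. We say that a dyadic interval $[v,v']$ \emph{holds} $x$ if $v\le x<v'$ or $x=v'=1$.

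\begin{defin}\label{trees}
For $k\ge1$, let $V_k=\{0,1,\ldots,2^k\}$. For $a,b\in V_k$, let $\rho_k(\cdot\mid a,b)$ be the probability distribution on $V_k$ with $\rho_k(z\mid a,b)$ proportional to $\big(1+|z-\frac{a+b}2|\big)^{-2}$. Generate a labeled tree as follows.
\begin{itemize}
\item Give the points $0$ and $1$ independent uniform labels in $V_k$, and process the interval $[0,1]$.
\item To process an interval with endpoint labels $a,b$, make it a leaf with probability $\frac12$. Otherwise, \emph{split} it: draw a label for its midpoint from $\rho_k(\cdot\mid a,b)$, and process its two children independently.
\end{itemize}
Let $G_k$ be the set of finite outcomes, and let $\pi_k(g)$ be the probability of $g$. The function of $g$ equals $\epsilon_k$ times the label at each labeled point, and is affine on each leaf. In trial $t$, the expert $g$ abstains if $t^2<2^k$, or if its leaf holding $x_t$ has depth greater than $t$.
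\end{defin}

The probability $P$ of a finite outcome satisfies $P=\frac12+\frac12P^2$. Thus $P=1$, and $\pi_k$ is a probability distribution. We write TREEBET for BET with these experts. Abstentions serve only to bound its running time.

\begin{lem}\label{coding}
Let $f:[0,1]\to[0,1]$ be continuous. For all $T,K\ge1$, there are experts of \emph{TREEBET} that satisfy the assumptions of Lemma \ref{description} with
\[\Gamma\le10+T2^{-Kp}+21\sum_{I:\,\beta_f(I)>2^{-K}}\beta_f(I)^p.\]
\end{lem}

\begin{proof}
Fix $k$. Starting from $[0,1]$, split each interval that is reached exactly when $\beta_f(I)>\epsilon_k$. The tree is finite because $f$ is uniformly continuous. Label each endpoint $x$ with an integer nearest to $f(x)/\epsilon_k$, and call the resulting expert $g_k$. On each leaf, $f$ is within $\epsilon_k$ of its chord, and the chord is within $\epsilon_k/2$ of $g_k$. Hence $\sup|g_k-f|\le2\epsilon_k$.

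Suppose that $n$ intervals are split. The tree then has $2n+1$ nodes and depth at most $n$, so we may take $R_k=2^{k/2}+n$.

For a split interval $I$, let $r_I=\beta_f(I)/\epsilon_k>1$. Its endpoint labels $a,b$ and midpoint label $z$ satisfy $|z-\frac{a+b}2|\le r_I+1$. The normalizing sum of $\rho_k$ is at most $2\sum_{i\ge1}i^{-2}<4$, so
\[\rho_k(z\mid a,b)\ge\frac1{4(r_I+2)^2}\ge\frac1{36r_I^2}.\]
It follows that $\pi_k(g_k)\ge(2^k+1)^{-2}\,2^{-(2n+1)}\prod_{I\text{ split}}(36r_I^2)^{-1}$. Since $\ln144<5$, and since $6+2\ln r\le6\sqrt r$ for $r\ge1$, we get
\begin{align*}
\ln\frac1{\pi_k(g_k)}+R_k&\le2k+3+2^{k/2}+\sum_{I\text{ split}}(6+2\ln r_I)\\
&\le2k+3+2^{k/2}+6\sum_{I:\,\beta_f(I)>\epsilon_k}\sqrt{\beta_f(I)/\epsilon_k}.
\end{align*}
Multiply by $\epsilon_k^p$ and sum over $k\le K$. The first three terms contribute at most $\sum_{k\ge1}2^{-k}(2k+3+2^{k/2})<10$. An interval with $\beta=\beta_f(I)$ appears only if $\beta>2^{-K}$, and it contributes at most
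\[6\beta^p\sum_{k:\,\epsilon_k<\beta}\left(\frac{\epsilon_k}\beta\right)^{p-1/2}\le\frac{6\beta^p}{1-2^{-1/2}}\le21\beta^p.\qedhere\]
\end{proof}

Although each pool is infinite, its total weight satisfies a recursion like that of context-tree weighting \cite{wst}.

\begin{lem}\label{time}
For $p=1$, the prediction of \emph{TREEBET} in trial $t$ can be computed exactly with $t^{O(1)}$ arithmetic operations and comparisons.
\end{lem}

\begin{proof}
Only scales with $2^k\le t^2$ contribute to $S_t$. Fix such a $k$ and a value $y$, and provisionally set $\hat y_t=y$ and $\sigma_t=+1$. For $I\in\D$ and $a,b\in V_k$, let $\ell_{I,a,b}$ be the affine function with values $a\epsilon_k$ and $b\epsilon_k$ at the endpoints of $I$. Define
\[Q(I,a,b)=\prod_\tau\left(1+\lambda\sigma_\tau\,\psi\left(\frac{\ell_{I,a,b}(x_\tau)-\hat y_\tau}{\epsilon_k}\right)\right),\]
where the product is over those $\tau\le t$ such that $I$ holds $x_\tau$, the depth of $I$ is at most $\tau$, and $\tau^2\ge2^k$. Then $w_{t+1}(g)$ is $\pi_k(g)$ times the product of $Q$ over the leaves of $g$.

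Let $Z(I,a,b)$ be the expected product of $Q$ over the leaves obtained by processing $I$ with labels $a,b$. By Definition \ref{trees},
\[Z(I,a,b)=\frac12Q(I,a,b)+\frac12\sum_{z\in V_k}\rho_k(z\mid a,b)\,Z(I^-,a,z)\,Z(I^+,z,b).\]
We have $Z(I,a,b)=1$ if $I$ has depth greater than $t$ or holds none of $x_1,\ldots,x_t$. There are at most $t(t+1)$ other intervals, and $|V_k|\le t^2+1$, so the recursion takes $t^{O(1)}$ operations. The average of $Z([0,1],a,b)$ over $a,b$ is $W_{t,k}(1+\lambda S_{t,k}(y))$. The same computation without the factors for $\tau=t$ gives $W_{t,k}$. We can therefore evaluate $S_t(y)$ in $t^{O(1)}$ operations.

Finally, $S_t$ is nonincreasing and piecewise linear. Its break points lie among the numbers $\ell_{I,a,b}(x_t)\pm2\epsilon_k$ and $\ell_{I,a,b}(x_t)\pm3\epsilon_k$, where $2^k\le t^2$, $a,b\in V_k$, and $I$ holds $x_t$ and has depth at most $t$. There are $t^{O(1)}$ such numbers. We evaluate $S_t$ at $0$, at $1$, and at those of them that lie in $[0,1]$, and then find the least root by linear interpolation.
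\end{proof}

We can now prove the upper bound in Theorem \ref{main}.

\begin{thm}\label{mainupper}
Let $1<q\le\infty$ and $f\in\F_{q,L}$. If there are at most $\eta$ lies, then \emph{TREEBET} with $p=1$ and $\lambda=\frac12$ satisfies, for every $T\ge1$,
\[\sum_{t=1}^Te_t=O\Big(\eta+L\kappa+L\sqrt{\kappa\log(2+T/L)}\Big).\]
\end{thm}

\begin{proof}
Take $K=\lceil\log_2(2+T/L)\rceil$, so that $T2^{-K}\le L$. By Lemma \ref{coding} and Theorem \ref{deviation},
\[\Gamma\le10+L+21\cdot66\,L\sqrt{\kappa(\kappa+K)}.\]
The result follows from Lemma \ref{description}(a). Note that $K$ appears only in the analysis.
\end{proof}

Using part (b) of Lemma \ref{description} in place of part (a), we get the following.

\begin{cor}\label{flips}
Let $1<q\le\infty$ and $f\in\F_{q,L}$. If the answers have advantage $\gamma$, then \emph{TREEBET} with $p=1$ and $\lambda=\frac\gamma2$ has expected total error $O\big(\gamma^{-2}L\big(\kappa+\sqrt{\kappa\log(2+T/L)}\big)\big)$.
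\end{cor}

For $p>1$, the dependence on $T$ disappears.

\begin{proof}[Proof of Theorem \ref{powers}]
Let $\nu$ be the probability measure on $(0,1]$ with density $(p-1)\epsilon^{p-2}$. Then $\nu((0,\beta))=\beta^{p-1}$ for $\beta\in[0,1]$, and $\int\log_2(1/\epsilon)\,\mathrm d\nu(\epsilon)=\frac1{(p-1)\ln2}$. By Theorem \ref{deviation} and Jensen's inequality,
\[\sum_{I\in\D}\beta_f(I)^p=\int\sum_{I:\,\beta_f(I)>\epsilon}\beta_f(I)\,\mathrm d\nu(\epsilon)\le66L\sqrt{\kappa\left(\kappa+\frac1{(p-1)\ln2}\right)}.\]
Now apply Lemmas \ref{description}(a) and \ref{coding}, and let $K\to\infty$.
\end{proof}

\section{Matching Lower Bounds}\label{lower}

Apart from the term $\eta$, our lower bounds hold in the standard model. They carry over to contextual search, since a learner who sees $f(x_t)$ can compute a truthful answer. We choose the target at random and use the following observation: if, given the past, $f(x_t)$ is equally likely to be $\mu-r$ or $\mu+r$, then every learner has expected error at least $r$ in trial $t$.

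We first treat $\|h'\|_q\le1$. For $q\ge2$, the order of the bound is due to Long \cite{long}, and we include a proof to cover randomized learners. The binary search below is the usual adversary for $q$ at or near $1$; compare \cite{kl, gz}.

\begin{lem}\label{oneblock}
Let $1<q\le\infty$ and $n\ge1$. There is a random piecewise linear $h:[0,1]\to\mathbb R$ with $h(0)=0$ and $\|h'\|_q\le1$, and a sequence of at most $n$ inputs, each determined by the values revealed before it, on which every learner in the standard model has expected total error
\[\Omega\Big(\min\Big\{n,\ \kappa+\sqrt{\kappa\log(2+n)}\Big\}\Big).\]
\end{lem}

\begin{proof}
Let $D=\lfloor\log_2(n+1)\rfloor$, so that $D\ge1$ and $D=\Theta(\log(2+n))$. In the first two cases, we start from a linear function vanishing at $0$ and visit the intervals of depths $0,\ldots,D-1$ in order of depth. There are $2^D-1\le n$ of them. At an interval $I$ with current slope $m_I$, we draw a fresh uniform sign $\xi_I$, give $I^-$ and $I^+$ the slopes $m_I+\xi_I\delta_I$ and $m_I-\xi_I\delta_I$, and query the midpoint of $I$. Here $\delta_I\ge0$ is a function of $m_I$, specified below. This step moves the value at the midpoint by $\xi_I\delta_I|I|/2$ and leaves all earlier values unchanged. Given the earlier signs, it thus costs the learner at least $\delta_I|I|/2$ in expectation.

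\emph{Case 1: $q\ge2$.} Let $r=\lceil\sqrt{2D}\rceil$, and start from slope $0$. Set $\delta_I=1/r$ if $|m_I|<1$, and $\delta_I=0$ otherwise. All slopes are multiples of $1/r$ in $[-1,1]$, so $\|h'\|_q\le1$. The sum $\sum_{I\in\D_j}m_I^2|I|$ grows by at most $1/r^2$ per depth, so it never exceeds $\frac12$. At each depth, the intervals with $|m_I|<1$ therefore have total length at least $\frac12$. The expected error is at least $D/(4r)=\Omega(\sqrt D)$, which suffices because $\kappa=1$.

\emph{Case 2: $q<2$ and $D\ge\kappa$.} Let $u=\sqrt{\kappa/D}\le1$, start from slope $\frac13$, and set $\delta_I=um_I$. The slopes remain nonnegative. By Lemma \ref{binomial}, each depth multiplies the $q$-action by at most $1+(q-1)u^2=1+\frac1D$. Hence $J_q[h]\le3^{-q}(1+\frac1D)^D<1$. Since $\sum_{I\in\D_j}m_I|I|=\frac13$ for every $j$, the expected error is at least $Du/6=\sqrt{\kappa D}/6$. This suffices because $\kappa\le\sqrt{\kappa D}$.

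\emph{Case 3: $q<2$ and $D<\kappa$.} Let $N=\min\{n,\lfloor\kappa\rfloor\}$, and choose $I^*\in\D_N$ uniformly. Let $h$ be $0$ to the left of $I^*$, equal to $\frac12$ to its right, and affine on $I^*$. Then $J_q[h]=2^{-q}2^{N(q-1)}\le2^{1-q}\le1$. Query the midpoints of the $N$ proper ancestors of $I^*$, beginning with $[0,1]$. Given the past, each value is equally likely to be $0$ or $\frac12$, and it determines the next ancestor. The expected error is at least $N/4$. This suffices because $\sqrt{\kappa D}<\kappa$.
\end{proof}

For general $L$, we place independent copies side by side.

\begin{lem}\label{blocks}
For $1<q\le\infty$, $L\ge1$ and $T\ge1$, we have
\[\optc_{1,0}(\F_{q,L},T)=\Omega\Big(\min\Big\{T,\ L\kappa+L\sqrt{\kappa\log(2+T/L)}\Big\}\Big).\]
\end{lem}

\begin{proof}
Let $M=\min\{\lfloor L\rfloor,T\}$ and $n=\lfloor T/M\rfloor$. Take independent copies $h_0,\ldots,h_{M-1}$ of the function in Lemma \ref{oneblock}, and define
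\[f\left(\frac{i+z/2}M\right)=f\left(\frac{i+1-z/2}M\right)=\frac{1+h_i(z)}2\qquad(0\le i<M,\ 0\le z\le1).\]
Since $h_i(0)=0$ and $|h_i|\le\|h_i'\|_q\le1$, the function $f$ is continuous and piecewise linear, with values in $[0,1]$. Its derivative at these points is $\pm Mh_i'(z)$, so $\|f'\|_q\le M\le L$.

Present the inputs for the $M$ copies in turn, and use arbitrary inputs in any remaining trials. By independence, the expected error is $\Omega\big(M\min\{n,\kappa+\sqrt{\kappa\log(2+n)}\}\big)$. If $T\le L$, then $M=T$ and this is $\Omega(T)$. Otherwise, the result follows from $M\ge L/2$, $Mn\ge T/2$ and $n\ge T/(2L)$.
\end{proof}

It remains to account for the lies. The following bound was also noted in \cite{zuo}.

\begin{lem}\label{lies}
We have $\optc_{1,\eta}(\F_{q,L},T)\ge\frac12\min\{T,\eta\}$.
\end{lem}

\begin{proof}
Choose $f\equiv0$ or $f\equiv1$ uniformly. In the first $\min\{T,\eta\}$ trials, present the input $0$ and answer $+1$; answer truthfully afterwards. In each of those first trials, the prediction is independent of $f$, so its expected error is $\frac12$.
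\end{proof}

Combining the upper and lower bounds, we obtain our main result.

\begin{proof}[Proof of Theorems \ref{lipschitz} and \ref{main}]
The upper bound in Theorem \ref{main} follows from Theorem \ref{mainupper} and the fact that $e_t\le1$. The running time is given by Lemma \ref{time}. The lower bound follows by averaging the bounds of Lemmas \ref{blocks} and \ref{lies}, since $\optc_{1,\eta}\ge\optc_{1,0}$ and $\min\{T,a\}+\min\{T,b\}\ge\min\{T,a+b\}$ for $a,b\ge0$. Theorem \ref{lipschitz} is the case $q=\infty$, $\eta=0$ and $T\ge2L$.
\end{proof}

\section{Discussion}\label{discussion}

Together with the results of \cite{mps} for $d\ge2$, Theorem \ref{lipschitz} determines the order of growth of the absolute error of Lipschitz contextual search in every dimension.

The case $d=1$ could not have been settled from the order of the metric entropy alone. To see this, let $\Lambda_I$ be the tent function of height $1$ on $I$, and consider the functions $\frac12+\frac14\sum_{I\in\D}\xi_I|I|\Lambda_I$ with $\xi_I\in\{-1,+1\}$. Truncating the sum shows that this class has $\ln\mathcal N(\epsilon)=O(1/\epsilon)$, as the Lipschitz class does. Yet with random signs, querying the midpoints in order of depth costs every learner at least $\frac14$ per depth, for a total of $\Omega(\log T)$. The difference between the two classes is the bound across scales in Theorem \ref{deviation}.

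Several questions remain. Our learner runs in polynomial time, but with a large exponent, and it would be useful to know whether error $O(\sqrt{\log T})$ is possible with polylogarithmic time per trial. For randomly flipped answers, Corollary \ref{flips} gives the optimal order for each fixed $\gamma$, but it assumes that $\gamma$ is known, and we have not proved that the factor $\gamma^{-2}$ is necessary.

Finally, we have made no attempt to optimize constants. Comparisons and exact values give the same order of error, but we expect them to give different leading constants.

\begin{conj}
The limit of $\optc_{1,0}(\F_{\infty,1},T)/\sqrt{\log T}$ as $T\to\infty$ exists, and it is strictly larger than the limit superior of the corresponding ratio in the standard model.
\end{conj}

\end{document}
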